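\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\rd}{{\rm d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{Asymptotic normality of negative multinomial experiments\\ without a large shape parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genest and Ouimet bounded the Le\,Cam distance between $d$-variate negative multinomial and normal experiments by $C_b\,d/\sqrt r$, when all cell probabilities are at least $b$ and the shape parameter $r$ is large. This note gives non-asymptotic bounds that sharpen theirs and need neither condition. The relevant quantity is the smallest expected count $\mu$. For fixed $r$, the negative multinomial experiment is asymptotically equivalent to some multivariate normal experiment if and only if $2r$ is an integer and $\mu/\ln(2d)\to\infty$. The approximating experiment is explicit. The converse covers normal experiments of any dimension, with arbitrary means and covariances. A necessary and sufficient condition is also found for fixed $d$ and varying $r$.

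\medskip\noindent
\textbf{Keywords:} Asymptotic equivalence, Gaussian quadratic form, Hermite polynomial, high dimension, Le\,Cam distance, negative multinomial distribution.
\end{abstract}

\section{Introduction}\label{sec:1}

Let $d\in\N=\{1,2,\ldots\}$ and $r\in(0,\infty)$, and let $p_0,\ldots,p_d$ be positive numbers with sum one. Write $\bb p=(p_1,\ldots,p_d)$ and $\bb\varrho=\bb p/p_0$. The negative multinomial law $\PP_{r,\bb p}$ gives to each vector $\bb k$ of $d$ nonnegative integers the mass
\[
P_{r,\bb p}(\bb k)=\frac{\Gamma(r+\|\bb k\|_1)}{\Gamma(r)\prod_{i=1}^d k_i!}\,p_0^r\prod_{i=1}^d p_i^{k_i}.
\]
For integer $r$, it describes the counts of types $1,\ldots,d$ accumulated in independent trials before the $r$th outcome of type $0$. Its mean is $r\bb\varrho$ and its covariance matrix is $r\Sigma$, with $\Sigma=\mathrm{diag}(\bb\varrho)+\bb\varrho\bb\varrho^\top$; see \cite{SYS}.

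Le\,Cam distances to normal experiments were bounded in \cite{Carter02,Ouimet21} for the multinomial model and in \cite{Ouimet23} for the negative binomial model. The closest earlier work is that of Genest and Ouimet \cite{GO}. As $r\to\infty$, they bound the Hellinger distance between a jittered version of $\PP_{r,\bb p}$ and $\mathcal N_d(r\bb\varrho,r\Sigma)$ by a multiple of
\begin{equation}\label{eq:GO}
\bigg\{\frac1{rp_0}\bigg(d^2+\sum_{i=1}^d\frac1{p_i}\bigg)\bigg\}^{1/2}.
\end{equation}
Their Proposition~3 then bounds the Le\,Cam distance by $C_b\,d/\sqrt r$ on $\Theta_b=\{\bb p:\min(p_0,\ldots,p_d)\ge b\}$. This result has been carried over to sampling without replacement \cite{OuimetMIH}, and local expansions of all orders are now known for $d=1$ \cite{Elezovic}. All these results on the negative multinomial model require $r$ to be large. Moreover, \eqref{eq:GO} is small only if $d^2$ is much smaller than $r$, and it deteriorates as $p_0\to0$, although the counts then grow.

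The purpose of this note is to lift these restrictions and to find the conditions that should replace them. The normal experiment used for this is a sample of about $2r$ centered normal vectors, whose covariance matrix carries the parameter.

Proposition~\ref{prop:1} gives a bound for this experiment which, when $2r$ is an integer, depends only on the expected counts. It also sharpens the bound of \cite{GO} for the moment-matched experiment. Proposition~\ref{prop:2} reduces the dependence on $d$ to a logarithm. Proposition~\ref{prop:3} exhibits three obstructions that no normal experiment can overcome. Together they yield the main result, Theorem~\ref{thm:1}, which characterizes asymptotic normality when either $r$ or $d$ is fixed.

Section~\ref{sec:2} contains the statements, and Section~\ref{sec:3} discusses the methods and their sources. The proofs occupy Appendix~A and rely on two lemmas from Appendix~B. Throughout, $C$ and $c$ are positive universal constants whose values may change, $|\cdot|$ is the Euclidean norm, and $\|\PP-\QQ\|=\sup_B|\PP(B)-\QQ(B)|$. The gamma law with shape $r$ and scale one is $\mathcal G(r)$, and $\phi_\Omega$ is the centered normal density with covariance $\Omega$.

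\section{Main results}\label{sec:2}

For two experiments $\{\PP_\theta\}$ and $\{\QQ_\theta\}$ with the same parameter set, the deficiency of the first with respect to the second is $\inf_M\sup_\theta\|M\PP_\theta-\QQ_\theta\|$, where $M$ ranges over Markov kernels. The Le\,Cam distance $\Delta$ is the larger of the two deficiencies \cite{LY}. Given any set $\Theta$ of vectors $\bb p$, put
\[
\mathscr P=\{\PP_{r,\bb p}:\bb p\in\Theta\},\qquad
\mathscr Q=\{\mathcal N_d(r\bb\varrho,r\Sigma):\bb p\in\Theta\}.
\]
For $r\ge1/2$, let $\nu$ be an integer nearest to $2r$, and set $\varepsilon_r=|2r-\nu|/\sqrt r$. In the urn model, $r$ is an integer and $\varepsilon_r=0$. Let $\mathscr W$ be the experiment, indexed by $\Theta$, in which one observes $\nu$ independent copies of the centered normal vector $(X_0,\ldots,X_d)$ given by
\begin{equation}\label{eq:W}
X_0=Z_0/\sqrt{p_0},\qquad X_i=\sqrt{2\varrho_i}\,Z_0+Z_i\quad(1\le i\le d),
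\end{equation}
where $Z_0,\ldots,Z_d$ are independent standard normal variables.

The first result holds for every parameter set.

\begin{proposition}\label{prop:1}
Let $r\ge1$ and $\eta^2=\sup_{\bb p\in\Theta}\sum_{i=1}^d(r\varrho_i)^{-1}$. Then
\[
\Delta(\mathscr P,\mathscr W)\le C(\eta+\varepsilon_r),\qquad
\Delta(\mathscr P,\mathscr Q)\le C\big(\eta+\sqrt{d/r}\,\big).
\]
In particular, both distances are at most $C\sqrt{d/(rb)}$ when $\Theta=\Theta_b$.
\end{proposition}

The second inequality replaces \eqref{eq:GO} by the smaller quantity $\{(d+p_0\sum_{i=1}^d p_i^{-1})/r\}^{1/2}$, so it contains Proposition~3 of \cite{GO}. The first inequality remains informative when $r=1$.

Next, for $\mu\ge1$, consider all parameters for which every expected count is at least $\mu$, namely
\[
\Theta(\mu)=\{\bb p: r\varrho_i\ge\mu\ \text{for all}\ i\in\{1,\ldots,d\}\}.
\]
This set puts no lower bound on $p_0$ and no bound on the ratios $p_i/p_j$. Here $\eta^2=d/\mu$, so Proposition~\ref{prop:1} is useful when $d=o(\mu)$. The next result allows $d$ to be almost exponential in $\mu$.

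\begin{proposition}\label{prop:2}
If $r\ge1/2$, $\mu\ge1$ and $\Theta\subseteq\Theta(\mu)$, then
\[
\Delta(\mathscr P,\mathscr W)\le C\left\{\frac{r^{3/2}\ln(2d\mu)}{\mu}\right\}^{r/(3r+1)}+C\varepsilon_r .
\]
\end{proposition}

To formulate a converse, call an experiment \emph{normal} if all its laws are normal, possibly degenerate, on some Euclidean space. The dimension of this space is unrestricted, and the mean and covariance may be arbitrary functions of the parameter. For $\Theta=\Theta(\mu)$, define
\[
\Delta^\star=\Delta^\star(r,d,\mu)=\inf\{\Delta(\mathscr P,\mathscr N):\mathscr N\ \text{is a normal experiment indexed by}\ \Theta(\mu)\}.
\]
Limits below are taken along sequences of triples $(r,d,\mu)$ with $\mu\ge1$.

\begin{proposition}\label{prop:3}
One has $\liminf\Delta^\star>0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $r\to r_*\in(0,\infty)$ and $2r_*\notin\N$;
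\item[(ii)] $d$ is fixed, $\mu$ is bounded and $r\to r_*\in(0,\infty]$;
\item[(iii)] $r$ is fixed, $d\to\infty$ and $\mu/\ln(2d)$ is bounded.
\end{enumerate}
\end{proposition}

These obstructions match the sufficient conditions supplied by Propositions~\ref{prop:1} and~\ref{prop:2}.

\begin{theorem}\label{thm:1}
Let $\Theta=\Theta(\mu)$.
\begin{enumerate}
\item[(a)] Fix $r>0$ and let $d$ and $\mu$ vary. Then $\Delta^\star\to0$ if and only if
\[
2r\in\N\qquad\text{and}\qquad\mu/\ln(2d)\to\infty.
\]
\item[(b)] Fix $d$ and let $r\ge1$ and $\mu$ vary. Then $\Delta^\star\to0$ if and only if $\mu\to\infty$ and $\varepsilon_r\to0$.
\end{enumerate}
In both cases, $\Delta^\star\to0$ if and only if $\Delta(\mathscr P,\mathscr W)\to0$.
\end{theorem}

\begin{remark}\label{rem:1}
The moment-matched experiment cannot play the role of $\mathscr W$. For fixed $r$ and $\Theta=\Theta(\mu)$, the distance $\Delta(\mathscr P,\mathscr Q)$ never tends to zero.
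\end{remark}

\section{Discussion}\label{sec:3}

Theorem~\ref{thm:1} applies when the counts themselves are far from normal. For $r=1$, each count is geometric. Yet as soon as $\ln(2d)=o(\mu)$, the vector of counts is asymptotically equivalent to two copies of \eqref{eq:W}.

The explanation starts from the classical representation of the negative multinomial law as a mixture of Poisson laws over a gamma exposure time \cite{SYS}. With the right normalization, this time can be observed at no cost in information. A square-root transformation, analyzed by Brown, Carter, Low and Zhang \cite{BCLZ}, then gives a conditionally normal experiment. Experiments made of a gamma variable and conditionally normal data also occur in \cite{Carter07}. The one obtained here is exactly equivalent to a normal experiment when the gamma variable is a multiple of a chi-square variable.

The logarithmic dependence on $d$ has a separate cause. With a deterministic exposure, the errors made in individual cells accumulate; see Ray and Schmidt-Hieber \cite{RS} for matching bounds in Poisson intensity estimation. Lemma~\ref{lem:A} makes each error exponentially small at the price of a fraction $\kappa$ of the exposure. Because the exposure is random here, this loss costs only $\OO(\kappa\sqrt r)$ in total variation, and it is paid once for all cells.

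Several ideas in the proofs are borrowed. Comparing experiments by slightly changing the sample size is a familiar device \cite{Mammen,LZ}. Approximating an exact signed kernel by a Markov kernel is the method of Lou, Bresler and Pananjady \cite{LBP}. Lemma~\ref{lem:B} is a special case of known results on limits and anticoncentration of Gaussian polynomials \cite{Sevastyanov,CW}, and a short proof is included. Step~2 in the proof of Proposition~\ref{prop:3}(iii) uses the covering and decoding thresholds of information theory \cite{HV}.

The further comparison with independent normal components in Corollary~1 of \cite{GO} is not used here, and it does not hold as stated. For $d=1$, the total variation distance between the parameter values $\varrho$ and $\varrho+r^{-1/2}$ has different limits in $\mathscr P$ and in $\{\mathcal N(r\varrho,r\varrho)\}$, because the variance in $\mathscr P$ is $r\varrho(1+\varrho)$.

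Two questions are left open. The exponent in Proposition~\ref{prop:2} is not claimed to be optimal. Also, when $r$ and $d$ both diverge, only sufficient conditions are obtained, namely $d=o(\mu)$ or $r^{3/2}\ln(2d\mu)=o(\mu)$.

\appendix
\section*{Appendix A: Proofs}

The proofs use two auxiliary experiments. In both, one observes $\tau=G/p_0$, where $G\sim\mathcal G(r)$, together with $d$ variables that are independent given $\tau$:
\[
\mathscr P':\ K_i\mid\tau\sim\Poi(\tau p_i),\qquad\qquad
\mathscr W':\ Y_i\mid\tau\sim\mathcal N(2\sqrt{\tau p_i},1).
\]
They satisfy
\begin{equation}\label{eq:red}
\Delta(\mathscr P,\mathscr P')=0\quad(r>0),\qquad
\Delta(\mathscr W,\mathscr W')\le C\varepsilon_r\quad(r\ge1/2).
\end{equation}
Indeed, since $p_0+\cdots+p_d=1$, the joint density in $\mathscr P'$ is
\[
P_{r,\bb p}(\bb k)\times\frac{\tau^{r+\|\bb k\|_1-1}e^{-\tau}}{\Gamma(r+\|\bb k\|_1)}.
\]
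Thus $\bb K$ is sufficient and has law $\PP_{r,\bb p}$.

In $\mathscr W$, let $\bb X_i\in\R^\nu$ collect the copies of $X_i$. Given $\bb X_0$, the other vectors are independent, with laws $\mathcal N_\nu(\sqrt{2p_i}\,\bb X_0,I)$. By the factorization theorem, $\tau=|\bb X_0|^2/2$ and $Y_i=\bb X_i^\top\bb X_0/|\bb X_0|$, $1\le i\le d$, are jointly sufficient. Their law is that of $\mathscr W'$, with $\nu/2$ in place of $r$. The symmetrized Kullback--Leibler divergence between $\mathcal G(r)$ and $\mathcal G(\nu/2)$ is $(r-\nu/2)\{\psi(r)-\psi(\nu/2)\}\le C\varepsilon_r^2$, where $\psi=\Gamma'/\Gamma$. Pinsker's inequality completes the proof of \eqref{eq:red}.

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Let $K\sim\Poi(\lambda)$, and let $U$ be independent and uniform on $(-1/2,1/2)$. By Theorem~4 of \cite{BCLZ}, the squared Hellinger distance between the law of $2\,\mathrm{sgn}(K+U)|K+U|^{1/2}$ and $\mathcal N(2\sqrt\lambda,1)$ is $\OO(1/\lambda)$ as $\lambda\to\infty$. It is therefore at most $C/\lambda$ for all $\lambda>0$.

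Apply this transformation to each count in $\mathscr P'$ and keep $\tau$. Squared Hellinger distances are subadditive over products, and $\tau p_i=G\varrho_i$. The total variation distance to the corresponding law in $\mathscr W'$ is thus at most
\[
C\eta\sqrt r\,\EE(G^{-1/2})=C\eta\sqrt r\,\frac{\Gamma(r-1/2)}{\Gamma(r)}\le C\eta.
\]
The counts can be recovered exactly from the transformed values, so the reverse deficiency obeys the same bound. With \eqref{eq:red}, this proves the first inequality.

For the second, recall that the entropy of $\Poi(\lambda)$ is $\frac12\ln(2\pi e\lambda)+\OO(1/\lambda)$ as $\lambda\to\infty$ \cite{ALY}. By Stirling's formula, that of $\mathcal G(r)$ is
\[
r+\ln\Gamma(r)+(1-r)\psi(r)=\tfrac12\ln(2\pi er)+\OO(1/r).
\]
The Kullback--Leibler divergence of the law of $K+U$ from $\mathcal N(\lambda,\lambda)$ is therefore $\OO(1/\lambda)$, and that of $\mathcal G(r)$ from $\mathcal N(r,r)$ is $\OO(1/r)$. The squared Hellinger distances are at most $C/\lambda$ and $C/r$ for all $\lambda$ and $r$.

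Now jitter every coordinate of $\bb K$ and make three replacements. First, replace its conditional law given $G$ by $\mathcal N_d\{G\bb\varrho,G\,\mathrm{diag}(\bb\varrho)\}$. As above, this costs $C\eta$ in total variation. Second, replace the covariance by $r\,\mathrm{diag}(\bb\varrho)$. The conditional Hellinger affinity is $[\cosh\{\frac12\ln(G/r)\}]^{-d/2}$, so this costs at most $\sqrt d\,\EE|\ln(G/r)|\le C\sqrt{d/r}$. Third, replace the law of $G$ by $\mathcal N(r,r)$, at cost $C/\sqrt r$. The result is exactly $\mathcal N_d(r\bb\varrho,r\Sigma)$. Rounding undoes the jittering and gives the reverse deficiency.

Finally, $\varrho_i\ge b$ on $\Theta_b$, and $\varepsilon_r\le1/\sqrt r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
Let $\kappa\in(0,1/4]$. Starting from either $\mathscr P'$ or $\mathscr W'$, replace $\tau$ by $(1-\kappa)\tau$ and apply the appropriate kernel of Lemma~\ref{lem:A} to each of the other $d$ coordinates. Given the new exposure time, the output has the conditional law prescribed by the other experiment, up to the sum of the $d$ errors in the lemma. Here $\tau p_i\ge\mu G/r$.

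The symmetrized Kullback--Leibler divergence between the laws of $\tau$ and $(1-\kappa)\tau$ is $r\kappa^2/(1-\kappa)$. Hence
\begin{equation}\label{eq:absorb}
\Delta(\mathscr P',\mathscr W')\le C\kappa\sqrt r+\EE\min\big\{1,\;Cd\,\kappa^{-1}e^{-c\kappa^3\mu G/r}\big\}.
\end{equation}
With this value of $c$, put
\[
A=\max\{2,(2e/c)^{1/3}\},\qquad x=\frac{\ln(2d\mu)}\mu,\qquad\kappa=Ax^{r/(3r+1)},\qquad u=\frac{2x}{c\kappa^3}.
\]
Suppose that $\kappa\le1/4$. Then $x<1$ and $\kappa\ge2x\ge1/\mu$. On $\{G\ge ru\}$, the minimum in \eqref{eq:absorb} is at most $Cd\mu(2d\mu)^{-2}\le C\kappa$. Moreover,
\[
\PP(G<ru)\le\frac{(ru)^r}{\Gamma(r+1)}\le(eu)^r\le x^{r/(3r+1)}.
\]
It follows that $\Delta(\mathscr P',\mathscr W')\le C\sqrt r\,x^{r/(3r+1)}$. If $\kappa>1/4$, this bound is trivial because $\Delta\le1$. Since
\[
\sqrt r\,x^{r/(3r+1)}=r^{1/(6r+2)}(r^{3/2}x)^{r/(3r+1)}
\]
and $r^{1/(6r+2)}$ is bounded, the claim follows from \eqref{eq:red}.
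\end{proof}

The lower bounds use a standard fact on binary experiments $(\PP_1,\PP_2)$. Convergence in Le\,Cam distance is equivalent to weak convergence of the law of $\rd\PP_2/\rd(\PP_1+\PP_2)$ under $(\PP_1+\PP_2)/2$; see \cite{LY,Torgersen}. In particular, the log-likelihood ratios of two asymptotically equivalent sequences have the same limit laws under the first hypothesis.

Recall also that two normal laws are either singular or equivalent. In the latter case, their log-likelihood ratio is a polynomial of degree at most two on their common affine support. Each part of the following proof assumes that $\Delta^\star\to0$ along a subsequence and derives a contradiction.

\begin{proof}[Proof of Proposition~\ref{prop:3}(i), (ii) and of Remark~\ref{rem:1}]
For $m\ge\mu$ and $s\in\{1,2\}$, consider the point of $\Theta(\mu)$ at which all expected counts equal $sm$. The log-likelihood ratio of $s=2$ to $s=1$ is
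\[
L=r\ln\left(\frac{r+dm}{r+2dm}\right)+\|\bb K\|_1\ln\left(1+\frac r{r+2dm}\right).
\]
Under $s=1$, the variable $\|\bb K\|_1$ is conditionally Poisson with mean $dmG/r$, where $G\sim\mathcal G(r)$.

In case (i), let $m\to\infty$. Then $2(L+r\ln2)$ converges in law to $\mathcal G(r_*)$. The same must hold in the approximating normal experiments, which contradicts Lemma~\ref{lem:B}(c).

In case (ii), keep $m$ fixed. Then $\|\bb K\|_1$ has a negative binomial or Poisson limit, and the coefficients in $L$ converge, with a positive limiting slope. Thus $L$ has a nondegenerate lattice limit, which contradicts Lemma~\ref{lem:B}(a).

For Remark~\ref{rem:1}, fix $r$ and again let $m\to\infty$. In $\mathscr Q$, the sum of the coordinates, divided by $dm/\sqrt r$, tends to $\mathcal N(s\sqrt r,s^2)$. It is independent of the contrasts between coordinates under both hypotheses. In standardized coordinates under $s=1$, the log-likelihood ratio therefore has a linear coefficient tending to $\sqrt r/4\ne0$. By Lemma~\ref{lem:B}(c), it cannot have the same limit law as $L$.
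\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:3}(iii)]
The idea is as follows. When there are exponentially many cells, asymptotic equivalence determines, to first order, both Kullback--Leibler divergences between parameters that differ in one cell. Normal laws with these divergences are easier to confuse than the corresponding Poisson laws.

By (i), one may assume that $\nu=2r\in\N$. Let $n=d-1$ and $\alpha=e^4$, and let $\lambda$ be a fixed multiple of $\ln(2d)$ such that $r\lambda\ge\mu$. Consider the experiment $\mathscr E$, indexed by $(\theta,s)\in\{1,\alpha\}^n\times\{1,2\}$, in which one observes $G$ and conditionally independent counts, with
\[
G/s\sim\mathcal G(r),\qquad K_j\mid G\sim\Poi(\lambda\theta_jG)\quad(1\le j\le n).
\]
This experiment is a limit of subexperiments of $\mathscr P'$. To see this, take $p_0=h/s$ and $p_j=h\lambda\theta_j$ for $j\le n$, give the remaining mass to cell $d$, and set $G=h\tau$. For small $h$, these points lie in $\Theta(\mu)$. As $h\to0$ with $d$ fixed, the total variation distance between the conditional law of $K_d$ and the parameter-free law $\Poi(G/h)$ tends to zero.

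There are therefore normal experiments $\{\QQ_{\theta,s}\}$, with observation $Y$, whose distance to $\mathscr E$ tends to zero. Append an independent normal coordinate to $Y$ to supply any randomization. One then obtains statistics $(\widehat G,\widehat{\bb K})$ of $Y$ whose law is within $o(1)$ of that of $(G,\bb K)$, uniformly in the parameter. Let $M$ be a kernel in the opposite direction with error $o(1)$.

Write $\QQ_\theta=\QQ_{\theta,1}$, with density $q_\theta$ relative to a common dominating measure. Let $\theta^j$ be obtained from $\theta$ by switching $\theta_j$ to its other value $\bar\theta_j$, and put $L_{\theta,j}=\ln(q_{\theta^j}/q_\theta)$.

\medskip\noindent\emph{Step 1: the exposure time is a quadratic form.}
Fix any sequence of values of $\theta$, and give $s$ the uniform prior. In $\mathscr E$, the posterior probability of $s=2$ is $\pi(G)$, where $\pi(g)=(1+2^re^{-g/2})^{-1}$. Let $\Pi$ be the posterior probability in the normal experiment. The three expectations
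\[
\EE(\Pi^2),\qquad\EE\{\pi(\widehat G)^2\},\qquad\EE\{\Pi\,\pi(\widehat G)\}=\tfrac12\,\EE\{\pi(\widehat G)\mid s=2\}
\]
all tend to $\EE\{\pi(G)^2\}$. For the first, use the fact on binary experiments; for the others, use the law of $\widehat G$. Hence $\Pi-\pi(\widehat G)\to0$ in $L^2$, and
\[
2\ln(\rd\QQ_{\theta,2}/\rd\QQ_{\theta,1})+2r\ln2-\widehat G\to0
\]
in $\QQ_\theta$-probability. Lemma~\ref{lem:B}(c) now provides an affine statistic $\xi_\theta$, with law $\mathcal N_\nu(0,I)$ under $\QQ_\theta$, such that
\begin{equation}\label{eq:xi}
\widehat G-|\xi_\theta|^2/2\to0\quad\text{in $\QQ_\theta$-probability, uniformly in $\theta$.}
\end{equation}

If $Y$ is generated from $(G,\bb K)$ by $M$, the same calculation applies with $\pi(G)$ in place of $\Pi$. It gives $\widehat G-G\to0$ in probability. Since $G$ has a continuous law, for each fixed $g$ the kernel $M$ maps the restriction of the law at $(\theta,1)$ to $\{G\le g\}$ to within $o(1)$ of the restriction of $\QQ_\theta$ to $\{\widehat G\le g\}$. This is again uniform in $\theta$. From now on, $s=1$.

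\medskip\noindent\emph{Step 2: likelihood ratios of neighboring parameters.}
Let $D(u,v)=u\ln(u/v)-u+v$, and put
\[
D_1=D(\alpha,1)=3\alpha+1,\qquad D_0=D(1,\alpha)=\alpha-5.
\]
Fix $g_0>0$ so small that $e^{g_0D_1\lambda}\le\sqrt n$ for all large $d$. Fix $g\in(0,g_0]$, let $S$ be a set of $N$ indices on which $\theta$ is constant, and write $D=D(\bar\theta_j,\theta_j)$ for $j\in S$.

Work first in $\mathscr E$, conditionally on $G$. The log-likelihood ratio $\ell_j$ of $\theta^j$ to $\theta$ is a function of $K_j$, and $\ell_j/\lambda\to GD$ in probability under $\theta^j$. Set $z=(G+g)D\lambda/2$.

Suppose that $G<g$ and $N\ge e^{gD\lambda}$. Then $N^{-1}\sum_{j\in S}e^{\ell_j}\to1$ in $L^1$ under $\theta$. Indeed, the terms with $\ell_j>z$ contribute $o(1)$ to the mean, and the truncated average has variance at most $e^z/N\to0$. Integrating over $G$, applying $M$ and using Step~1 gives
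\begin{equation}\label{eq:cover}
\int_{\{\widehat G\le g\}}\bigg|\frac1N\sum_{j\in S}q_{\theta^j}-q_\theta\bigg|\to0
\qquad\text{if }N\ge e^{gD\lambda},
\end{equation}
uniformly in $\theta$ and $S$. If $L_{\theta,j}>\ln(2N)$ for some $j\in S$, the mixture density in \eqref{eq:cover} exceeds $2q_\theta$. Consequently,
\begin{equation}\label{eq:up}
\frac1N\sum_{j\in S}\QQ_{\theta^j}\{\widehat G\le g,\ L_{\theta,j}>\ln(2N)\}\to0.
\end{equation}

Suppose instead that $G>g$ and $N=\lceil e^{gD\lambda}\rceil$. Under $\theta^j$, one has $\ell_j>z$ with probability tending to one, whereas each other $\ell_i$ exceeds $z$ with probability at most $e^{-z}=o(1/N)$. The maximizer of $\ell_i$ over $S$ therefore identifies $j$. Let $\hat\jmath$ be this maximizer computed from $(\widehat G,\widehat{\bb K})$. A change of measure yields
\begin{equation}\label{eq:low}
\frac1N\sum_{j\in S}\QQ_{\theta^j}\{\widehat G>g,\ L_{\theta,j}<\ln N-\sqrt\lambda\}
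\le o(1)+e^{-\sqrt\lambda}\sum_{j\in S}\QQ_\theta(\hat\jmath=j)\to0.
\end{equation}

Now let $(\theta,J)$ be uniform on $\{1,\alpha\}^n\times\{1,\ldots,n\}$. With probability tending to one, each of the two values occurs at least $n/3$ times in $\theta$. Average \eqref{eq:up} and \eqref{eq:low} over all sets $S$ of size $\lceil e^{gD\lambda}\rceil$ within each class. Letting $g$ range over arbitrarily fine finite grids in $(0,g_0]$ gives the first of the following limits in probability:
\begin{align}
\ind_{\{\widehat G\le g_0\}}\big\{L_{\theta,J}/\lambda-D(\bar\theta_J,\theta_J)\widehat G\big\}&\to0&&\text{when }Y\sim\QQ_{\theta^J},\label{eq:a}\\
\ind_{\{\widehat G\le g_0\}}\big\{L_{\theta,J}/\lambda+D(\theta_J,\bar\theta_J)\widehat G\big\}&\to0&&\text{when }Y\sim\QQ_\theta,\label{eq:b}\\
\ind_{\{\widehat G\le g_0\}}\big(\widehat G-|\xi_\theta|^2/2\big)&\to0&&\text{when }Y\sim\QQ_{\theta^J}.\label{eq:c}
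\end{align}
The second follows from the first by exchanging $\theta$ and $\theta^J$. The third follows from \eqref{eq:xi} and \eqref{eq:cover}, with $g=g_0$ and $S$ equal to either class.

\medskip\noindent\emph{Step 3: few neighbors are more likely than the true parameter.}
Put
\[
T=[0.99g_0,g_0],\qquad N_0=\lceil e^{22g_0\lambda}\rceil,\qquad F_\theta=n^{-1}\#\{j:L_{\theta,j}>0\}.
\]
Let $\theta$ be uniform and, independently, let $S$ be a uniform set of $N_0$ indices. Reveal $S$ and the entries of $\theta$ outside $S$, and consider the problem of recovering $\theta$ exactly.

In $\mathscr E$, use maximum likelihood in each cell. The inequality $\min(u,v)\le u^{2/3}v^{1/3}$, applied to the two Poisson mass functions, bounds the error probability given $G$ by
\[
N_0\exp\{-\lambda G(2\alpha/3+1/3-\alpha^{2/3})\}\le N_0e^{-22.3\lambda G}.
\]
This tends to zero uniformly for $G\in T$. The same rule, applied to $(\widehat G,\widehat{\bb K})$, has vanishing error probability on $\{\widehat G\in T\}$. So does maximum likelihood in the normal experiment, because it minimizes the posterior error probability at every $Y$.

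The latter rule fails whenever $L_{\theta,j}>0$ for some $j\in S$. Given $(\theta,Y)$, this has probability at least $1-e^{-N_0F_\theta}$. Therefore
\begin{equation}\label{eq:few}
\ind_{\{\widehat G\in T\}}N_0F_\theta\to0\quad\text{in probability, when }Y\sim\QQ_\theta.
\end{equation}

\medskip\noindent\emph{Step 4: structure of the neighboring normal laws.}
By Markov's inequality, one can fix a deterministic sequence of points $\theta$ and sets $\mathcal J\subseteq\{j:\theta_j=1\}$, with $\#\mathcal J\ge n/4$, such that \eqref{eq:few} holds for this $\theta$ and \eqref{eq:a}--\eqref{eq:c} hold uniformly for $J=j\in\mathcal J$. All subsequent limits are uniform in $j\in\mathcal J$.

By \eqref{eq:a}, $\QQ_{\theta^j}$ and $\QQ_\theta$ are eventually not singular, so they have the same affine support. On it, choose affine coordinates $(\xi,w)$ in which $\QQ_\theta$ is standard normal and $\xi=\xi_\theta$.

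The event $\{\widehat G\le g_0\}$ has probability bounded away from zero. On this event, $|\xi|^2-|\xi_{\theta^j}|^2\to0$ in $\QQ_{\theta^j}$-probability, by \eqref{eq:xi} and \eqref{eq:c}. Lemma~\ref{lem:B}(b) removes the restriction to the event. Hence
\begin{equation}\label{eq:global}
\widehat G-|\xi|^2/2\to0\quad\text{in $\QQ_{\theta^j}$-probability.}
\end{equation}
In particular, $|\xi|^2/2$ converges in law to $\mathcal G(\nu/2)$ under $\QQ_{\theta^j}$. Diagonalizing the covariance of $\xi$ and applying Lemma~\ref{lem:B}(c) shows that its mean tends to $0$ and its covariance to $I$. The log-likelihood ratio of the two marginal laws of $\xi$ thus has coefficients tending to zero.

Lemma~\ref{lem:B}(b) also turns \eqref{eq:a} and \eqref{eq:b} into
\[
L_{\theta,j}/\lambda-D_1|\xi|^2/2\to0\ \text{ in }L^2(\QQ_{\theta^j}),\qquad
L_{\theta,j}/\lambda+D_0|\xi|^2/2\to0\ \text{ in }L^2(\QQ_\theta).
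\]
Under $\QQ_{\theta^j}$, write $w\mid\xi\sim\mathcal N(m,\Omega)$, where $m$ is affine in $\xi$ and $\Omega$ does not depend on $\xi$. Let $c_1\ge0$ be the Kullback--Leibler divergence of $\mathcal N(0,\Omega)$ from $\mathcal N(0,I)$, and let $c_0\ge0$ be the reverse divergence. Taking conditional expectations given $\xi$ yields
\begin{equation}\label{eq:means}
|m|^2+2c_1=\lambda D_1|\xi|^2+o(\lambda),\qquad
m^\top\Omega^{-1}m+2c_0=\lambda D_0|\xi|^2+o(\lambda).
\end{equation}
The remainders are $o(\lambda)$ in $L^2$. They are polynomials of degree at most two in $\nu$ variables, and $\nu$ is fixed, so they are also $o(\lambda)$ uniformly on bounded sets. Setting $\xi=0$ gives
\begin{equation}\label{eq:v}
v:=\sum_i(\omega_i+\omega_i^{-1}-2)=2(c_0+c_1)=o(\lambda),
\end{equation}
where the $\omega_i$ are the eigenvalues of $\Omega$.

\medskip\noindent\emph{Step 5: many neighbors are more likely than the true parameter.}
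Let $t=0.36$, so that
\begin{equation}\label{eq:num}
(1-t)^2D_0<20.4<21.3<t^2D_1<21.4.
\end{equation}
Consider the kernel that sends $(\xi,w)$ to $(\xi,tw+\sqrt{1-t^2}\,Z)$, with $Z$ an independent standard normal vector. It preserves $\QQ_\theta$. It sends $\QQ_{\theta^j}$ to a law $\RR_j$ under which $w=tm+\zeta$, where $\zeta\sim\mathcal N(0,\Omega_t)$ is independent of $\xi$ and $\Omega_t=t^2\Omega+(1-t^2)I$.

Apart from the marginal log-likelihood ratio of $\xi$, which tends to zero in probability, $L_{\theta,j}$ and $\ln(\rd\RR_j/\rd\QQ_\theta)$ are respectively equal to
\begin{gather*}
\frac{t^2}2|m|^2-\frac{(1-t)^2}2m^\top\Omega^{-1}m+\{tm+(1-t)\Omega^{-1}m\}^\top\zeta+\ln\frac{\phi_\Omega(\zeta)}{\phi_I(\zeta)},\\
\frac{t^2}2|m|^2+t\,m^\top\zeta+\ln\frac{\phi_{\Omega_t}(\zeta)}{\phi_I(\zeta)}.
\end{gather*}
The terms involving $\zeta$ are $o(\lambda)$ in $\RR_j$-probability. Indeed, $\max(\omega_i,\omega_i^{-1})\le v+2$, and the $i$th eigenvalue of $\Omega_t$ lies between $1$ and $\omega_i$. The two linear terms thus have conditional variance at most $2(v+2)(|m|^2+m^\top\Omega^{-1}m)$. The first logarithmic term has mean $t^2c_1-(1-t^2)c_0$, and the second has mean in $[0,c_1]$. Both have variance at most
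\[
\frac12\sum_i\{\max(\omega_i,\omega_i^{-1})-1\}^2\le\frac{v(v+2)}2.
\]
The assertion now follows from \eqref{eq:means} and \eqref{eq:v}.

Define
\[
E=\{|\xi|^2/2\in T\},\qquad B_j=\{L_{\theta,j}>0,\ \rd\RR_j/\rd\QQ_\theta\le e^{21.5g_0\lambda}\}.
\]
By \eqref{eq:means} and \eqref{eq:num}, $\RR_j(E\setminus B_j)\to0$. By \eqref{eq:xi} and \eqref{eq:global}, $E$ differs from $\{\widehat G\in T\}$ by an event of vanishing probability under $\QQ_\theta$ and under each $\QQ_{\theta^j}$. So \eqref{eq:cover}, with $S=\mathcal J$, remains true with the integral taken over $E$. The kernel leaves $\xi$ unchanged, preserves $\QQ_\theta$ and contracts total variation. Therefore
\[
\ind_E\bigg(\frac1{\#\mathcal J}\sum_{j\in\mathcal J}\frac{\rd\RR_j}{\rd\QQ_\theta}\,\ind_{B_j}-1\bigg)\to0\quad\text{in }L^1(\QQ_\theta).
\]
The average in parentheses is at most $4e^{21.5g_0\lambda}F_\theta$. Outside an event of vanishing probability, it follows that
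\[
N_0F_\theta\ge e^{g_0\lambda/2}/8\quad\text{on }E.
\]
Since $\QQ_\theta(E)$ is a positive constant and $\lambda\to\infty$, this contradicts \eqref{eq:few}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
The stated conditions imply $\Delta^\star\le\Delta(\mathscr P,\mathscr W)\to0$, by Proposition~\ref{prop:2} in case (a) and by Proposition~\ref{prop:1} in case (b).

Conversely, suppose that $\Delta^\star\to0$. In case (a), Proposition~\ref{prop:3}(i) gives $2r\in\N$. If $\mu/\ln(2d)$ were bounded along a subsequence, then along a further subsequence $d$ would be constant or would diverge. This contradicts part (ii) or part (iii). In case (b), part (ii) rules out any subsequence on which $\mu$ is bounded. If $\varepsilon_r$ did not tend to zero, a subsequence of $r$ would converge to a finite $r_*$ with $2r_*\notin\N$, contrary to part (i).
\end{proof}

\section*{Appendix B: Auxiliary estimates}

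The first lemma supplies the kernels used for Proposition~\ref{prop:2}.

\begin{lemma}\label{lem:A}
Let $\kappa\in(0,1/4]$ and $s=1-\kappa$. There are Markov kernels $M_1$ and $M_2$, depending only on $\kappa$, such that, for all $\lambda>0$,
\[
\big\|M_1\Poi(\lambda)-\mathcal N(2\sqrt{s\lambda},1)\big\|+\big\|M_2\,\mathcal N(2\sqrt\lambda,1)-\Poi(s\lambda)\big\|\le C\kappa^{-1}e^{-c\kappa^3\lambda}.
\]
\end{lemma}

\begin{proof}
Let $Z$ be standard normal, with density $\phi$, and let $\He_n(x)=\EE(x+\mathrm iZ)^n$ be the Hermite polynomials. This representation gives, for $|w|<1/2$,
\begin{gather}
\sum_{j\ge0}\He_{2j}(x)\frac{u^{2j}}{(2j)!}=e^{-u^2/2}\cosh(ux),\qquad
\EE\,\He_{2j}(xZ)=\frac{(2j)!}{2^jj!}(x^2-1)^j,\label{eq:H1}\\
\sum_{j\ge0}\He_{2j}(x)\frac{w^j}{j!}=\frac{e^{wx^2/(1+2w)}}{\sqrt{1+2w}},\qquad
\EE\,\He_{2j}(x+Z)=x^{2j}.\label{eq:H2}
\end{gather}
The zeros of $\He_n$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\ldots,\sqrt{n-1}$. Hence $\He_{2j}(x)>0$ whenever $x^2\ge8j$. Cram\'er's inequality \cite[22.14.17]{AS} states that $|\He_n(x)|\le1.1\sqrt{n!}\,e^{x^2/4}$ for all real $x$.

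If a signed measure has total mass one and negative mass $\gamma$, its normalized positive part is within $\gamma$ of it on every event. It therefore suffices to construct exact signed kernels and bound their expected negative mass.

\smallskip\noindent\emph{From Poisson to normal.}
Put $\beta=1-2\kappa$ and
\[
f_j(y)=\phi(y)\frac{j!\,(2\beta)^j}{(2j)!}\He_{2j}\big(y\sqrt{2s/\beta}\big).
\]
By \eqref{eq:H1}, $\int f_j=1$ and
\[
\sum_{j\ge0}e^{-\lambda}\frac{\lambda^j}{j!}f_j(y)=\tfrac12\phi(y-2\sqrt{s\lambda})+\tfrac12\phi(y+2\sqrt{s\lambda}).
\]
The function $f_0$ is positive. For $j\ge1$, $f_j$ can be negative only where $|y|<y_j=2\sqrt{j\beta/s}$. Cram\'er's inequality and Stirling's formula give $|f_j(y)|\le Cj^{1/4}\beta^je^{\kappa y^2/(2\beta)}$. Using $y^2\le|y|y_j$, the negative mass is at most
\[
\frac{Cj^{1/4}}{\kappa y_j}\,\beta^je^{2j\kappa/s}\le C\kappa^{-1}e^{-2j\kappa^3/3}.
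\]
The last step applies, with $\delta=\kappa/s$, the inequality
\begin{equation}\label{eq:cubic}
\frac{1-\delta}{1+\delta}\le e^{-2\delta-2\delta^3/3},\qquad0<\delta<1.
\end{equation}
Under $\Poi(\lambda)$, the expected negative mass is thus at most $C\kappa^{-1}e^{-c\kappa^3\lambda}$. Define $M_1$ by sampling from the normalized positive part of $f_j$ and taking the absolute value. This proves the first bound, since the law of $|2\sqrt{s\lambda}+Z|$ is within $e^{-2s\lambda}$ of $\mathcal N(2\sqrt{s\lambda},1)$.

\smallskip\noindent\emph{From normal to Poisson.}
Put $a=(1+\kappa)/2$ and
\[
h_j(x)=a^{-1/2}e^{-sx^2/(4a)}\frac1{j!}\left(\frac s{4a}\right)^j\He_{2j}(x/\sqrt a).
\]
The first identity in \eqref{eq:H2} gives $\sum_jh_j(x)=1$. The function $a^{-1/2}e^{-sx^2/(4a)}\phi(x-2\sqrt\lambda)$ is $e^{-s\lambda}$ times the density of $\mathcal N(2a\sqrt\lambda,a)$. The second identity in \eqref{eq:H2} then gives
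\[
\EE\,h_j(2\sqrt\lambda+Z)=e^{-s\lambda}(s\lambda)^j/j!.
\]
The weight $h_j(x)$ can be negative only for $j>j_0=x^2/(8a)$. Cram\'er's inequality and $\sqrt{(2j)!}\le2^jj!$ yield
\[
|h_j(x)|\le C\left(\frac{1-\kappa}{1+\kappa}\right)^je^{2\kappa j_0}.
\]
Summing over $j>j_0$ and using \eqref{eq:cubic} bounds the negative mass by $C\kappa^{-1}e^{-\kappa^3x^2/12}$. Its expectation at $x=2\sqrt\lambda+Z$ is at most $C\kappa^{-1}e^{-c\kappa^3\lambda}$. The normalized positive part of $(h_j(x))_{j\ge0}$ defines $M_2$.
\end{proof}

The second lemma is used for Proposition~\ref{prop:3}. After standardization and a rotation, any polynomial of degree at most two in a normal vector can be written as
\begin{equation}\label{eq:quad}
L=a_0+\sum_{j\ge1}(a_jZ_j^2+b_jZ_j),\qquad|a_1|\ge|a_2|\ge\cdots.
\end{equation}
Here the sum is finite and is padded with zeros. The variables $Z_j$ that occur in it are independent standard normal variables and are affine functions of the vector.

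\begin{lemma}\label{lem:B}
Let $L_n$ be a sequence of variables of the form \eqref{eq:quad}, in arbitrary dimensions.
\begin{enumerate}
\item[(a)] $L_n$ cannot converge in law to a nondegenerate lattice distribution.
\item[(b)] If $\liminf\PP(|L_n|\le\delta_n)>0$ for some positive $\delta_n\to0$, then $\EE(L_n^2)\to0$.
\item[(c)] If $L_n$ converges in law to $\mathcal G(r)$, then $2r\in\N$ and $L_n-(Z_1^2+\cdots+Z_{2r}^2)/2\to0$ in $L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variance of \eqref{eq:quad} is $V=\sum_{j\ge1}(2a_j^2+b_j^2)$. Gaussian integration and $e^x\ge1+x$ give, for real $u$,
\begin{equation}\label{eq:cf}
|\EE e^{\mathrm iuL}|^{-4}=\prod_{j\ge1}(1+4a_j^2u^2)\exp\left(\frac{2b_j^2u^2}{1+4a_j^2u^2}\right)\ge1+2u^2V.
\end{equation}
Write $V_n=\Var(L_n)$.

(a) The characteristic function of a lattice law has modulus one at some $u\ne0$. By \eqref{eq:cf}, $V_n\to0$, so the limit is degenerate.

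(b) By \eqref{eq:cf},
\[
\PP(|L_n|\le\delta_n)\le e^{1/2}\,\EE e^{-L_n^2/(2\delta_n^2)}\le e^{1/2}\int(1+2u^2V_n/\delta_n^2)^{-1/4}\phi(u)\,\rd u.
\]
Thus $V_n/\delta_n^2$ is bounded. Chebyshev's inequality then forces $\EE(L_n)\to0$.

(c) By \eqref{eq:cf}, $V_n$ is bounded. From any subsequence, extract a further one along which $V_n\to V$, $a_{nj}\to a_j$ and $b_{nj}\to b_j$ for every $j\ge1$. Put $V_0=V-\sum_{j\ge1}(2a_j^2+b_j^2)\ge0$.

The logarithm of the $j$th factor in \eqref{eq:cf} is $2u^2(2a_{nj}^2+b_{nj}^2)$ times a number between $(1+4a_{nj}^2u^2)^{-1}$ and $1$. Since $a_{nj}^2\le V_n/(2j)$, one can pass to the limit and obtain
\[
(1+u^2)^{2r}=e^{2V_0u^2}\prod_{j\ge1}(1+4a_j^2u^2)\exp\left(\frac{2b_j^2u^2}{1+4a_j^2u^2}\right).
\]
Every factor on the right is at least one, while the left side grows polynomially. Hence $V_0=0$, only a finite number $k$ of the $a_j$ are nonzero, and $b_j=0$ for $j>k$. The right side is then asymptotic to a positive multiple of $u^{2k}$, so $k=2r$.

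The product of the exponential factors is now a rational function of $u$. A nonzero $b_j$ would give it an essential singularity at $u=\mathrm i/(2a_j)$, so every $b_j$ vanishes. Comparing the remaining polynomials gives $a_j^2=1/4$ for $j\le k$. Consequently, $L_n$ differs from $\sum_{j\le k}a_jZ_j^2$ by a constant and a term tending to zero in $L^2$. Because the limit is $\mathcal G(k/2)$, which is bounded below, each $a_j$ equals $1/2$ and the constant tends to zero. The initial subsequence was arbitrary, so the conclusion holds for the whole sequence.
\end{proof}

\end{document}
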